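\documentclass[11pt]{article}

\usepackage[margin=1.4in]{geometry}
\usepackage[square, numbers, sort]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{url}
\usepackage{hyperref}

\newcommand{\OPT}{\textsc{opt}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\prob}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{An Elementary Proof of the Convergence Theorem\\ for Adversarial Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) is trained by minimizing a supremum of expectations, known as an adversarial divergence. Liu, Bousquet and Chaudhuri proved that on a compact metric space every such objective has a minimizer, and that every minimizing sequence converges weakly to the set of minimizers. Their proof rests on the theorems of Riesz, Banach--Alaoglu and Lusin.

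We prove the same statement in about a page, without functional analysis and without quoting any compactness, representation or extension theorem for measures. Using Skorokhod's device of subdividing the unit interval, we build from a minimizing sequence a single generator that turns uniform noise into a minimizer. One chain of inequalities verifies the construction.
\end{abstract}

\section{Introduction}

A generative adversarial network~\cite{GAN} learns a target distribution by passing noise through a generator and scoring the output against a family of discriminators. Different families give different objectives, and for each of them one wants to know whether a nearly optimal score forces a nearly optimal distribution. Liu, Bousquet and Chaudhuri~\cite[Theorem~10]{LBC} settled this for a large class of objectives at once. On a compact metric space, an \emph{adversarial divergence} attains its infimum, and its minimizing sequences converge weakly to the set of minimizers. This theorem is the basis of their conclusion that the Wasserstein distance is among the weakest strict adversarial divergences.

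The difficulty is to produce a probability measure from a minimizing sequence. In~\cite{LBC} the measure comes from a lemma on weak-* compactness. To prove it, measures are identified with functionals by the Riesz representation theorem, the unit ball is compact by the Banach--Alaoglu theorem, and the positive measures are shown to be closed with Lusin's theorem. Compactness and semicontinuity are then transferred to a quotient space. Quoting Prokhorov's theorem would shorten the text, but only by moving the difficulty into the citation.

In this paper we produce the measure as a GAN would, as the distribution of $G(t)$ for a uniform $t\in[0,1)$. The map $G$ is a limit of step functions. The distribution of a random variable is automatically a probability measure, so positivity, total mass and countable additivity need no proof. Beyond basic integration, including Lebesgue measure on $[0,1)$, we use one diagonal subsequence and elementary facts about compact metric spaces.

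Section~\ref{sec:framework} recalls the framework. Section~\ref{sec:conv} states the theorem and explains the construction. Section~\ref{sec:related} compares it with other proofs and credits its ingredients, which are classical. The entire proof is in Appendix~\ref{app:main}. The moment-matching results of~\cite{LBC} are independent of the convergence theorem and are not treated here.

\section{Notations}

Throughout, $(X,d)$ is a non-empty compact metric space, $C(X)$ is the set of continuous real functions on it, and $\prob(X)$ is the set of its Borel probability measures. We write $\bbE_\mu[g]$ for $\int g\,d\mu$, $\mu\otimes\nu$ for a product measure, $\delta_x$ for the unit mass at $x$, and $\overline{A}$ for the closure of $A$.

The \emph{weak-* topology} on $\prob(X)$ is generated by the maps $\mu\mapsto\bbE_\mu[g]$ with $g\in C(X)$. A sequence $(\mu_n)$ converges to $\nu$ in this topology, or \emph{weakly}, exactly when $\bbE_{\mu_n}[g]\to\bbE_\nu[g]$ for every $g\in C(X)$.

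\section{General Framework}\label{sec:framework}

The following notions are those of~\cite{LBC}.

\begin{definition}[Adversarial divergence]
A non-empty family $\mathcal{F}\subseteq C(X^2)$ determines the adversarial divergence
\[
  \tau(\mu\|\nu)=\sup_{f\in\mathcal{F}}\bbE_{\mu\otimes\nu}[f]\in\mathbb{R}\cup\{+\infty\},
  \qquad \mu,\nu\in\prob(X).
\]
\end{definition}

For instance, the functions $f(x,y)=v(x)-v(y)$ with $v$ $1$-Lipschitz give the objective of the Wasserstein GAN~\cite{WGAN}. Nothing further is assumed about $\mathcal{F}$.

\begin{definition}[Minimizers]
Given a target $\mu^*\in\prob(X)$, put
\[
  m=\inf_{\nu\in\prob(X)}\tau(\mu^*\|\nu),
  \qquad
  \OPT_{\tau,\mu^*}=\{\nu\in\prob(X):\tau(\mu^*\|\nu)=m\}.
\]
A sequence $(\mu_n)$ is minimizing if $\tau(\mu^*\|\mu_n)\to m$, where $m=+\infty$ is allowed. The divergence is strict if $\OPT_{\tau,\mu^*}=\{\mu^*\}$ for every target.
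\end{definition}

There may be many minimizers, so one needs a notion of convergence to a set.

\begin{definition}[Weak convergence to a set]\label{def:set}
Let $S\subseteq\prob(X)$ be non-empty, and let $\prob(X)/S$ be the quotient space in which $S$ is collapsed to a point. A sequence converges weakly to $S$ if its image in $\prob(X)/S$ converges to that point.
\end{definition}

The preimages of the open neighbourhoods of the collapsed point are exactly the open sets containing $S$. Definition~\ref{def:set} therefore says that \emph{every weak-* open $U\supseteq S$ contains all but finitely many terms of the sequence}. We use it in this form.

\section{Convergence}\label{sec:conv}

How should one find a limit for a sequence of distributions $(\mu_n)$? A natural attempt is to cut $X$ into finer and finer cells, pass to a subsequence along which each cell $A$ has a limiting mass $p(A)$, and look for a measure with these masses. Such a measure need not exist, because mass can drift to the boundary of a cell.

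We ask for less. To each cell $A$ we assign an interval of noise values of length $p(A)$, and we require the generator to send this interval into the \emph{closure} of $A$. This can always be arranged. It is also enough, since a continuous function has the same supremum on $\overline{A}$ as on $A$. The result is the theorem of~\cite{LBC}, with its hypotheses and conclusions unchanged.

\begin{theorem}[{\cite[Theorem~10]{LBC}}]\label{thm:main}
For every adversarial divergence $\tau$ over a compact metric space $X$ and every $\mu^*\in\prob(X)$, the set $\OPT_{\tau,\mu^*}$ is non-empty, and every minimizing sequence converges weakly to it.
\end{theorem}

In particular, when $\tau$ is strict, every minimizing sequence converges weakly to the target $\mu^*$.

\subsection{Example: Point Masses}

Take $X=[0,1]$ and $\mu_n=\delta_{1/n}$. At level $k\ge1$, use the cells $\{0\}$ and $(j2^{-k},(j+1)2^{-k}]$ for $0\le j<2^k$. The cell $A_k=(0,2^{-k}]$ has limiting mass $1$ for every $k$. These cells decrease to the empty set, so no probability measure has the limiting masses.

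The construction assigns all of $[0,1)$ to $A_k$. Its $k$-th step function is a constant in $A_k$, so the limiting generator is the constant $0$. The output distribution is $\delta_0$, the correct weak limit, although the cell $\{0\}$ has limiting mass $0$.

\subsection{What Any Proof Must Contain}

One might hope to prove Theorem~\ref{thm:main} without finding limits of arbitrary sequences of measures. The next observation shows that the theorem itself provides such limits. It plays no part in our proof.

\begin{proposition}\label{prop:converse}
The statement of Theorem~\ref{thm:main}, applied to $X$ with one isolated point added, implies that every sequence in $\prob(X)$ has a weak-* cluster point.
\end{proposition}

Since $\prob(X)$ is metrizable~\cite{Par}, this conclusion is the compactness lemma of~\cite{LBC}. A comparison of proofs must therefore include the cost of that lemma.

The proposition also accounts for our use of Lebesgue measure. A cluster point of the uniform distributions on $\{1/n,\dots,n/n\}\subseteq[0,1]$ integrates each continuous function to its Riemann integral, so it is Lebesgue measure. Thus any proof of the theorem must assume or establish that this measure exists.

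\section{Related Work}\label{sec:related}

Passing from compactness to minimizers by taking subsequences is the direct method of the calculus of variations, and we use it in its usual form. The shortest earlier proofs of Theorem~\ref{thm:main} that we know of come from combining it with a proof that $\prob(X)$ is compact. Table~\ref{tab} lists what these routes require. The Riesz theorem has short proofs of its own, such as those of Garling~\cite{Gar} and of Majer and Mantegazza~\cite{MM}. Both apply Carath\'eodory's extension theorem on an auxiliary space.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.27\textwidth}p{0.63\textwidth}}
\toprule
Route & Ingredients used to obtain the limit measure\\
\midrule
Original proof~\cite{LBC} & Riesz representation, Banach--Alaoglu, Lusin.\\[3pt]
Functionals, as in~\cite{Par} & Separability of $C(X)$, a diagonal subsequence, Riesz representation.\\[3pt]
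Outer measure~\cite{Bil} & A diagonal subsequence, construction and verification of an outer measure, Carath\'eodory's theorem, the portmanteau theorem.\\[3pt]
Coordinates~\cite{Chin} & An embedding in $\mathbb{R}^{\mathbb{N}}$, Helly selection in every $\mathbb{R}^n$, a diagonal subsequence, Kolmogorov extension, the portmanteau theorem.\\[3pt]
Cantor set (folklore) & A continuous surjection from the Cantor set, a lift of each $\mu_n$, a diagonal subsequence, extension from cylinder sets.\\[3pt]
This paper & A diagonal subsequence, a limit of step functions on $[0,1)$, Lebesgue measure.\\
\bottomrule
\end{tabular}
\caption{Routes to Theorem~\ref{thm:main}.}\label{tab}
\end{table}

Matching nested partitions of a metric space with nested subintervals is Skorokhod's idea, from the proof of his representation theorem~\cite{Sko}. It is the closest antecedent of our argument. There the weak limit is given in advance. One chooses cells whose boundaries are null for it, builds a random variable for every measure in the sequence, identifies their distributions, and proves almost sure convergence. We need none of these steps, because we build only one random variable and take its distribution as the definition of the limit. Prescribing masses on nested partitions is also common in geometric measure theory. Badger~\cite{Bad} studies when the prescribed masses are exactly those of a measure, which is the requirement that we drop.

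A 1980 conference abstract~\cite{Abs} announces a new proof of Prokhorov's theorem and cites Skorokhod. We have seen only its title and references, and it may well use the same idea. We therefore claim no priority for obtaining compactness by subdivision. Our contribution is the complete proof of Theorem~\ref{thm:main} in the reduced form given below.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to show that \emph{every minimizing sequence has a subsequence converging weakly to a member of $\OPT_{\tau,\mu^*}$.} Indeed, minimizing sequences exist, so this gives $\OPT_{\tau,\mu^*}\neq\emptyset$. And if infinitely many terms of a minimizing sequence lay outside an open set $U\supseteq\OPT_{\tau,\mu^*}$, they would form a minimizing sequence with no subsequential limit in $U$, a contradiction. So let $(\mu_n)$ be minimizing.

\paragraph{The masses.}
Let $\Pi_0=\{X\}$. For $k\ge1$, cover $X$ by finitely many open balls of diameter at most $1/k$. Obtain $\Pi_k$ from $\Pi_{k-1}$ by splitting every cell into its parts inside and outside each of these balls in turn, discarding empty parts. Then $\Pi_k$ is a finite Borel partition that refines $\Pi_{k-1}$, and its cells have diameter at most $1/k$.

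There are countably many cells in all. After passing to a diagonal subsequence, we may assume that
\[
  p(A)=\lim_{n\to\infty}\mu_n(A)
\]
exists for every cell $A$. Limits preserve finite sums, so for $A\in\Pi_{k-1}$ the masses $p(B)$ of the cells $B\in\Pi_k$ inside $A$ add up to $p(A)$.

\paragraph{The generator.}
We give each cell $A$ an interval $I_A$ of length $p(A)$, starting with $I_X=[0,1)$. Once $I_A$ is defined for $A\in\Pi_{k-1}$, cut it into intervals $I_B$ of length $p(B)$, one for each $B\in\Pi_k$ inside $A$. All intervals have the form $[a,b)$ and may be empty. Choose a point $x_A$ in each cell, and define a step function $G_k:[0,1)\to X$ by $G_k=x_A$ on $I_A$ for $A\in\Pi_k$.

If $A\in\Pi_k$ and $t\in I_A$, then $G_l(t)\in A$ for all $l\ge k$. Hence $(G_l(t))_l$ is Cauchy for every $t$, and its limit $G(t)$ satisfies
\begin{equation}\label{eq:closure}
  G(I_A)\subseteq\overline{A}\qquad\text{for every cell }A.
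\end{equation}
As a pointwise limit of step functions, $G$ is Borel. Let $\nu\in\prob(X)$ be the distribution of $G(t)$ when $t$ is uniform on $[0,1)$.

\paragraph{The estimate.}
Let $g\in C(X)$ and $\omega_k=\sup\{|g(x)-g(y)|:d(x,y)\le1/k\}$. On each $A\in\Pi_k$, $k\geq 1$, we have $\sup_{\overline A}g=\sup_A g\le g+\omega_k$. With~\eqref{eq:closure}, this gives
\begin{align*}
  \bbE_\nu[g]=\sum_{A\in\Pi_k}\int_{I_A}g(G(t))\,dt
  &\le\sum_{A\in\Pi_k}p(A)\sup_A g\\
  &=\lim_{n\to\infty}\sum_{A\in\Pi_k}\mu_n(A)\sup_A g
  \;\le\;\liminf_{n\to\infty}\bbE_{\mu_n}[g]+\omega_k .
\end{align*}
By uniform continuity, $\omega_k\to0$. Applying the bound to $g$ and to $-g$ yields $\bbE_{\mu_n}[g]\to\bbE_\nu[g]$. Thus $\mu_n\to\nu$ weakly.

Finally, for $f\in\mathcal{F}$ take $g(y)=\int f(x,y)\,d\mu^*(x)$, which is continuous because $f$ is uniformly continuous. By Fubini's theorem,
\[
  \bbE_{\mu^*\otimes\nu}[f]=\lim_{n\to\infty}\bbE_{\mu^*\otimes\mu_n}[f]
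  \le\lim_{n\to\infty}\tau(\mu^*\|\mu_n)=m .
\]
Taking the supremum over $f$ gives $\tau(\mu^*\|\nu)\le m$, so $\nu\in\OPT_{\tau,\mu^*}$. \qed

\section{Proof of Proposition~\ref{prop:converse}}

Let $Y=X\cup\{z\}$, where the new point $z$ is at distance $1+\operatorname{diam}X$ from every point of $X$. Regard $\prob(X)$ as the set of measures in $\prob(Y)$ that give no mass to $z$, and extend each $g\in C(X)$ by $g(z)=0$. Let $\mathcal{F}$ consist of the indicator function of $Y\times\{z\}$, which is continuous. For any target $\mu^*$ we then have $\tau(\mu^*\|\nu)=\nu(\{z\})$ and $\OPT_{\tau,\mu^*}=\prob(X)$.

Given $(\mu_n)$ in $\prob(X)$, the sequence $\nu_n=(1-\frac1n)\mu_n+\frac1n\delta_z$ is minimizing. Let $K$ be the closure of $\{\nu_n:n\ge1\}$. The complement of $K$ is open and contains no $\nu_n$, so by Theorem~\ref{thm:main} it cannot contain all of $\prob(X)$. Choose $\nu\in K\cap\prob(X)$.

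For each $N$, the set $\{\rho:\rho(\{z\})<1/N\}$ is a neighbourhood of $\nu$ that excludes $\nu_1,\dots,\nu_N$. Hence $\nu$ is a cluster point of $(\nu_n)$. Since $|\bbE_{\nu_n}[g]-\bbE_{\mu_n}[g]|\le\frac1n\sup|g|$ for every $g\in C(X)$, it is also a cluster point of $(\mu_n)$. \qed

\end{document}
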